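# The value of timing information for tracking $k$ outputs of an $n$-dimensional plant under unknown delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of payload bits that event triggering saves when $k$ outputs of an $n$-dimensional linear plant must be tracked almost as well as with infinite-precision packets. The disturbance ranges over a Euclidean ball in $\mathbb R^n$ and the initial state is known. The channel carries one acknowledged packet at a time, with unknown delay at most $\gamma>0$. Let $\varepsilon\to0$ be the worst-case error allowed above the infinite-precision limit. Time-triggered policies need $k\log(1/\varepsilon)+O(1)$ bits per packet. For $k<n$ and almost every plant, the minimum over all deterministic causal policies is
$$\Big(k-\frac1{n-k+1}\Big)\log\frac1\varepsilon+O(1).$$
For a single output, observability of the sampled plant is enough for this formula. For $k=n$ and every plant, there is a phase transition. With $\tau$ the longest time a packet can block the channel, the minimum is $(n-1)\log(1/\varepsilon)+O(1)$ if $\|e^{A\tau}\|\le2$, and it is larger by $\log\log(1/\varepsilon)$ otherwise. Explicit policies attain these bounds.

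## I. Introduction

When a feedback loop is closed over a digital channel, data-rate theorems specify how much information the controller must receive to stabilize the plant [2], [3]. An event-triggered sensor can supply part of this information by choosing when to transmit. Kofman and Braslavsky [4] showed that, without delay, any positive payload rate is then enough. Bounded delays are treated in [5]–[7], and silence is used as a free symbol in [8].

Khojasteh, Tallapragada, Cortés and Franceschetti [1] asked what timing is worth when the delay is unknown and bounded by $\gamma$. For one triggering rule and an undisturbed scalar plant with pole $A$, they found a transition at $\gamma=\ln2/A$, where their approximate necessary rate crosses that of the data-rate theorem. They treated vector plants with real eigenvalues using one channel per coordinate, and left disturbances and other triggering rules open. Disturbed real and complex scalar plants are studied in [9], again for threshold rules. For random delays, [10] relates stabilization of an undisturbed scalar plant to the timing capacity of [11].

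Less is known about the value of timing for performance. Guo and Kostina [12] found the optimal causal code for a scalar Wiener process when the delay is zero or constant. Worst-case rate–cost trade-offs without event triggering appear in [13]. We know of no earlier matching bounds, over all triggering policies, on the payload needed for near-optimal performance of a vector plant under unknown delay.

This paper gives such bounds. Even with exact packets, delay and disturbances put a floor under the worst-case error of every output. We ask how many payload symbols are needed to come within $\varepsilon$ of this floor for $k$ given outputs and their linear combinations. In the model of Section II, where a packet blocks the channel for at most $\tau\ge\gamma$ seconds, the answer up to constant factors is as follows.

| Policies and plants | Number of symbols as $\varepsilon\to0$ |
|---|---|
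| time-triggered, any plant | $\varepsilon^{-k}$ |
| all policies, $k<n$, nondegenerate plant | $\varepsilon^{-k+1/(n-k+1)}$ |
| all policies, $k=n$, $\Vert e^{A\tau}\Vert\le2$ | $\varepsilon^{1-n}$ |
| all policies, $k=n$, $\Vert e^{A\tau}\Vert>2$ | $\varepsilon^{1-n}\log(1/\varepsilon)$ |

Nondegeneracy is a rank condition that holds for almost every plant. For one output it is observability of the sampled plant. For $n=1$ and $\tau=\gamma$, the last two rows meet at the delay $\ln2/A$ of [1].

The fractional exponent has the following explanation. A sensor that can wait until the error reaches a known surface saves $\log(1/\varepsilon)$ bits. After any packet, however, the disturbance can drive an output error to its limit just as the channel becomes free, and then the sensor cannot wait. Such a forced packet can be shortened only with what earlier packets revealed about the other $n-k$ coordinates. One saving must therefore be shared among $n-k+1$ packets.

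Quantizing only the triggering surface is a known idea, see [14]. Under unknown delay, [1] and [9] also send a quantized time stamp, which at accuracy $\varepsilon$ costs the $\log(1/\varepsilon)$ bits that the surface saved. We avoid it by letting the quantization points move along trajectories that the disturbance itself could produce. We borrow a parity bit from [1], and our dyadic levels follow the Whitney decomposition [15].

*Notation.* We write $\log$ for the base-2 logarithm, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathcal B(r)$ for the closed ball of radius $r$ about $0$, and $\mathbb S^{k-1}$ for the unit sphere of $\mathbb R^k$. Sums of sets are Minkowski sums. The positive constants $c$ and $K$, and those in $O(\cdot)$, may depend on the plant and the channel but not on $\varepsilon$, which is always taken small enough. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

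## II. Problem formulation

### A. System model

The plant is
$$\dot x=Ax+Bu+w,\qquad x(t)\in\mathbb R^n,\quad x(0)=0,\quad \|w(t)\|\le1,$$
where $A$ is any real matrix and $w$ is measurable. The outputs of interest are $Cx$, where $C\in\mathbb R^{k\times n}$ has rank $k\ge1$. The sensor measures the whole state.

Each packet carries one symbol. A packet sent at time $t_s$ is received without error at an unknown time $t_c\in[t_s,t_s+\gamma]$, where $\gamma>0$. The sensor learns of the reception at once, and may transmit again from time $t_c+\theta$, where $\theta\ge0$ is a fixed guard time. We set
$$\tau=\gamma+\theta .$$
The case $\theta=0$ corresponds to [1], [9], where each packet is sent after the previous one has arrived.

A *policy* is a deterministic causal rule for both ends, which share a clock. The sensor chooses when and what to transmit from the past of the state and of the channel. The controller computes $u(t)$ and an estimate $\hat x(t)$ from the symbols received up to time $t$ and their reception times. A *realization* is a choice of the disturbance and of all delays.

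A policy is *time-triggered* if no transmission time depends on the disturbance after the preceding transmission. This includes periodic and self-triggered policies.

Both ends know $u$ and can subtract its effect, so we take $u=0$ until Section VI.

### B. Estimation accuracy

In time $t$ the disturbance can move the state by any element of the symmetric, compact, convex set
$$R_t=\Big\{\int_0^te^{As}w(s)\,ds:\ \|w(s)\|\le1\Big\}.$$
Its support function is $h_t(p)=\int_0^t\|e^{A^\top s}p\|\,ds$, it has nonempty interior for $t>0$, and
$$R_{s+t}=R_s+e^{As}R_t. \tag{1}$$
Over an interval $[t_0,t_1]$, the value $p\cdot x(t_1)$ is maximized by the unit disturbance along $e^{A^\top(t_1-t)}p$, which we call *$p$-extremal*.

**Proposition 1.** *For every policy, with any alphabet, and every $p\ne0$, the supremum of $|p\cdot(x(t)-\hat x(t))|$ over times and realizations is at least $h_{\tau+\gamma}(p)$. Sending the exact state every $\tau$ seconds attains this bound for all $p$.*

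*Proof.* Take a transmission at time $t_s$, and delay this packet and the next by $\gamma$. Before time $t_s+\tau+\gamma$, the controller cannot distinguish the $p$-extremal disturbance on $[t_s,t_s+\tau+\gamma]$ from its negative. This gives the bound. If the policy never transmits, take $t_s=0$. With exact periodic samples, the latest received sample is never older than $\tau+\gamma$. ∎

We call a policy *$\varepsilon$-accurate* if, at all times and in all realizations,
$$C\big(x(t)-\hat x(t)\big)\in CR_{\tau+\gamma}+\mathcal B(\varepsilon). \tag{2}$$
Equivalently, for every $\alpha\in\mathbb S^{k-1}$, the worst-case error in $\alpha\cdot Cx$ exceeds its floor by at most $\varepsilon$.

Throughout, we write
$$R=R_\tau,\quad h=h_\tau,\quad \Phi=e^{A\tau},\quad G=Ce^{A\gamma},\quad H=G\Phi,\quad \nu=n-k+1 .$$
For $p\ne0$, let $w_p(s)=e^{A^\top s}p/\|e^{A^\top s}p\|$ and $q(p)=\int_0^\tau e^{As}w_p(s)\,ds$. The map $q$ is odd in $p$ and real analytic in $(A,p)$.

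**Lemma 1.** *The following hold.*

*(i) $q$ maps $\mathbb S^{n-1}$ diffeomorphically onto $\partial R$, and $p\in\mathbb S^{n-1}$ is the only outer unit normal at $q(p)$.*

*(ii) $h(p)-p\cdot x\ge c\|p\|\,\|x-q(p)\|^2$ for all $x\in R$.*

*(iii) $p\cdot Aq(p)=\|\Phi^\top p\|-\|p\|$.*

*Proof.* For $x=\int_0^\tau e^{As}w(s)\,ds$ we have
$$h(p)-p\cdot x=\int_0^\tau\|e^{A^\top s}p\|(1-w_p\cdot w)\,ds\ \ge\ \frac12\int_0^\tau\|e^{A^\top s}p\|\,\|w-w_p\|^2ds .$$
This gives (ii), and so every boundary point has the form $q(p)$. Taking $w=w_{p'}$ shows that $q(p')$ has only one unit normal. The derivative of $q$ is
$$\int_0^\tau e^{As}(I-w_pw_p^\top)e^{A^\top s}\,\|e^{A^\top s}p\|^{-1}ds,$$
whose kernel is spanned by $p$. This proves (i). Finally, $p\cdot Ae^{As}w_p(s)=\frac d{ds}\|e^{A^\top s}p\|$, which gives (iii). ∎

### C. Packet size and nondegeneracy

Let $M(\varepsilon)$ be the smallest alphabet size of an $\varepsilon$-accurate policy, and let $M_{\rm tt}(\varepsilon)$ be the smallest among time-triggered policies. The value of timing, in bits per packet, is $\log M_{\rm tt}(\varepsilon)-\log M(\varepsilon)$.

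For $\xi_0\in\mathbb R^n$ and $\alpha_1,\dots,\alpha_{\nu-1}\in\mathbb S^{k-1}$, define
$$\xi_i=\Phi\xi_{i-1}+q(G^\top\alpha_i),\qquad \Psi(\xi_0,\alpha_1,\dots,\alpha_{\nu-1})=(H\xi_0,\dots,H\xi_{\nu-1}).$$
The domain of $\Psi$ has dimension $n+(\nu-1)(k-1)=k\nu$, the same as its target. We call $(A,C)$ *nondegenerate* if the differential of $\Psi$ is invertible at some point.

**Lemma 2.** *If $k=n$, every pair is nondegenerate. If $k=1$, a pair is nondegenerate exactly when $(C,e^{A\tau})$ is observable. For any $k<n$ and fixed $\gamma,\theta$, the nondegenerate pairs contain an open set of full measure.*

*Proof.* If $k=n$, then $\Psi=H$ is invertible. If $k=1$, the spheres are discrete, and the differential is the observability matrix of $(C,\Phi)$ times $e^{A(\tau+\gamma)}$.

For $k<n$, evaluate the Jacobian determinant with every $\alpha_i$ equal to the last basis vector. It is analytic in $(A,C)$ on the connected set $\{\operatorname{rank}C=k\}$, so it is enough to find one pair where it is nonzero.

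Take a skew-symmetric $\nu\times\nu$ matrix $S$ such that $e^{S\tau}$ has distinct eigenvalues, and a unit vector $g$ with $(g^\top,e^{S\tau})$ observable. Let $A=\operatorname{diag}(0_{k-1},S)$ and choose $C$ so that $G=\operatorname{diag}(I_{k-1},g^\top)$. Then $q(G^\top\alpha)=\tau G^\top\alpha$, so to first order the $\alpha_i$ affect only the first $k-1$ coordinates.

Suppose a variation leaves $\Psi$ unchanged to first order. By observability, the last $\nu$ coordinates of $\xi_0$ do not vary. The first $k-1$ outputs then show successively that the rest of $\xi_0$, and $\alpha_1,\dots,\alpha_{\nu-1}$, do not vary. ∎

## III. Necessary condition on the packet size

Fix an $\varepsilon$-accurate policy with any alphabet. Some realization contains a transmission, since otherwise (2) would give $CR_t\subseteq CR_{\tau+\gamma}+\mathcal B(\varepsilon)$ for all $t$.

Fix any realization up to a transmission, and delay that packet by $\gamma$. Shift time so that it is sent at $-\tau$, and the channel becomes free at $0$. A *continuation* is a choice of the later disturbance and delays. We describe it by
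$$\xi(t)=\int_{-\tau}^te^{A(t-s)}w(s)\,ds ,$$
which differs from $x(t)$ by a solution of $\dot x=Ax$ common to all continuations. In particular, $\xi(0)$ ranges over $R$.

The first lemma limits which continuations can both stay silent, and which can share a symbol.

**Lemma 3.** *Let $\xi,\xi'$ be continuations whose packets, up to some packet, have the same symbols and reception times.*

*(i) If neither has sent its next packet by time $t$, and both have sent all the earlier ones, then*
$$G\big(\xi(t)-\xi'(t)\big)\in2GR+\mathcal B(2\varepsilon). \tag{3}$$

*(ii) If their next packets carry the same symbol and are sent at times $\sigma$ and $\sigma'=\sigma+d$, with $0\le d\le\gamma$, then*
$$He^{-Ad}\big(\xi'(\sigma')-e^{Ad}\xi(\sigma)\big)\in He^{-Ad}R_d+\mathcal B(2\varepsilon). \tag{4}$$

*Proof.* While the receptions agree, so do the estimates. Then (2) gives
$$C(\xi'-\xi)\in2CR_{\tau+\gamma}+\mathcal B(2\varepsilon). \tag{5}$$
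We also use that a common summand can be cancelled from an inclusion between compact convex sets, as one sees from support functions.

(i) Change both disturbances arbitrarily after $t$, and delay the next packets by $\gamma$. The receptions agree up to $t+\gamma$. By (5) and (1),
$$G(\xi(t)-\xi'(t))+2CR_\gamma\subseteq2CR_\gamma+2GR+\mathcal B(2\varepsilon).$$
Cancelling $2CR_\gamma$ gives (3).

(ii) Deliver both packets at $\sigma+\gamma$, and delay the following ones by $\gamma$. Change the disturbances arbitrarily after $\sigma$ and $\sigma'$, respectively. The receptions agree before $\sigma+\tau+\gamma$, so (5) holds at that time by continuity. Writing $\Delta$ for the left side of (4),
$$\Delta+CR_{\tau+\gamma-d}+CR_{\tau+\gamma}\subseteq2CR_{\tau+\gamma}+\mathcal B(2\varepsilon).$$
By (1), $CR_{\tau+\gamma}=CR_{\tau+\gamma-d}+He^{-Ad}R_d$. Cancelling gives (4). ∎

Next we let the sensor choose the time of one packet, and force the times of the following $\nu-1$.

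**Lemma 4.** *Let $(A,C)$ be nondegenerate and fix $s\in(0,\tau]$. There are at least $c\,\varepsilon^{1-k\nu}$ different words of $\nu$ symbols that some continuation sends as its next $\nu$ packets by time $s+(\nu-1)\tau+O(\varepsilon)$. The constants may depend on $s$, but not on the policy or on the fixed history.*

*Proof.* We construct a family of continuations with $k\nu$ parameters, and show that the receptions determine the parameters to within $O(\varepsilon)$.

*Step 1: the first packet.* Fix $p=G^\top\alpha$ with $\|\alpha\|=1$, and apply the $p$-extremal disturbance on $[0,s]$. The maximum of $p\cdot\xi(s)$ over $\xi(0)\in R$ is $h_{\tau+s}(p)>h(p)$. Hence there is a ball $X\subset R$, independent of $\varepsilon$, such that $p\cdot\xi(s)>h(p)+\varepsilon$ whenever $\xi(0)\in X$.

For each $x_0\in X$, fix such a disturbance on $[-\tau,s]$ with $\xi(0)=x_0$. By (3), either it or its negative causes a transmission at a time $\sigma_0\in[0,s]$. Choose a sign $\chi_0$ for which this happens, and follow that disturbance until $\sigma_0$.

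*Step 2: the forced packets.* Let $1\le i<\nu$, and suppose a packet has been sent at $\sigma_{i-1}$. Deliver it at $T_{i-1}+\gamma$, where $T_j=\varepsilon\lfloor\sigma_j/\varepsilon\rfloor$. This is allowed because $\varepsilon\le\gamma$.

Given $\alpha_i\in\mathbb S^{k-1}$, put $p=G^\top\alpha_i$ and consider the $p$-extremal disturbance on $[\sigma_{i-1},\sigma_{i-1}+\tau+K\varepsilon]$. For $K$ large, $h_{\tau+K\varepsilon}(p)>h(p)+\varepsilon$ for every $\alpha_i$. By (3), this disturbance or its negative causes a transmission within that interval. Choose such a sign $\chi_i$, and let $\sigma_i$ be the transmission time.

The channel is blocked until $T_{i-1}+\tau$, so $\sigma_i=\sigma_{i-1}+\tau+O(\varepsilon)$. Therefore
$$\xi(\sigma_i)=\Phi\,\xi(\sigma_{i-1})+q(\chi_iG^\top\alpha_i)+O(\varepsilon). \tag{6}$$

*Step 3: the parameter set.* The map $\Psi$ is the sum of a linear function of $\xi_0$ and an analytic function of $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_{\nu-1})$. Its differential thus depends only on $\boldsymbol\alpha$. For $k=1$ it is constant. For $k\ge2$ it is invertible on an open dense set, by analyticity.

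In either case, we can choose $\boldsymbol\alpha^*$ so that the differential is invertible at all points $(\pm\alpha_1^*,\dots,\pm\alpha^*_{\nu-1})$. Then there is a neighborhood $U$ of $\boldsymbol\alpha^*$ such that
$$\|\Psi(\xi_0,\chi\boldsymbol\alpha)-\Psi(\xi_0',\chi\boldsymbol\alpha')\|\ge c\big(\|\xi_0-\xi_0'\|+\|\boldsymbol\alpha-\boldsymbol\alpha'\|\big) \tag{7}$$
for all $\xi_0,\xi_0'$, all $\boldsymbol\alpha,\boldsymbol\alpha'\in U$, and all sign patterns $\chi$, acting componentwise.

*Step 4: counting.* Label each $(x_0,\boldsymbol\alpha)\in X\times U$ by its signs, its word of $\nu$ symbols, and $(T_0,\dots,T_{\nu-1})$. There are $O(1/\varepsilon)$ values of $T_0$, and $O(1)$ values of $T_i$ given $T_{i-1}$. If $N$ words occur, there are $O(N/\varepsilon)$ labels.

Take two parameters with the same label. Lemma 3(ii) applies to each of their $\nu$ packets, with $d\le\varepsilon$. Since $\xi$ is bounded over this horizon, it gives $H(\xi(\sigma_i)-\xi'(\sigma_i'))=O(\varepsilon)$ for $0\le i<\nu$. By (6) and (7),
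$$\xi(\sigma_0)-\xi'(\sigma_0')=O(\varepsilon),\qquad \boldsymbol\alpha-\boldsymbol\alpha'=O(\varepsilon).$$
The two disturbances agree from time $0$ to $\min\{\sigma_0,\sigma'_0\}$, and $|\sigma_0-\sigma_0'|\le\varepsilon$. Hence also $x_0-x_0'=O(\varepsilon)$.

The labels thus cover the $k\nu$-dimensional set $X\times U$ by sets of diameter $O(\varepsilon)$. It follows that $N/\varepsilon\ge c\,\varepsilon^{-k\nu}$. ∎

**Theorem 1.** *In the model of Section II, $M_{\rm tt}(\varepsilon)\ge c\,\varepsilon^{-k}$. If $(A,C)$ is nondegenerate, then $M(\varepsilon)\ge c\,\varepsilon^{-k+1/\nu}$.*

*Proof.* The second bound follows from Lemma 4, because $M$ symbols form $M^\nu$ words.

Under a time-triggered policy, all continuations send their next packet at the same time $\sigma_0$. Step 1 above, which does not use nondegeneracy, shows that $\sigma_0\le s$. The vector $H\xi(\sigma_0)$ ranges over $HR_{\tau+\sigma_0}\supseteq HR$, which contains a ball of $\mathbb R^k$. By (4) with $d=0$, each symbol covers a subset of diameter at most $2\varepsilon$. ∎

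## IV. Sufficient condition on the packet size

### A. Triggering strategy and controller dynamics

Let $\delta=\varepsilon/2$ and $\delta\le\lambda\le\lambda_0:=1/(1+2\|A\|)$. Define
$$E=\{\zeta\in\mathbb R^n:\ \|H\zeta\|\le\delta,\ \|\zeta\|\le\lambda\},\qquad Z=R+\Phi E .$$
The set $E$ is our quantization cell. It has size of order $\delta$ in $k$ directions and $\lambda$ in the other $n-k$.

The policies work in *rounds*, with at most one packet per round. The estimate starts at $0$ and follows $\dot{\hat x}=A\hat x$ between receptions. The first round begins at time $\tau$. Within a round we measure time from its beginning, and $z(t)$ denotes the error of the estimate without that round's correction. Thus $\dot z=Az+w$, and the sensor can compute $z$.

A packet sent at time $\sigma$ names a *marker*. This is a curve $\mu$ with $\dot\mu=A\mu+v$ on $[0,\sigma]$ for some input $v$, which the controller can identify from the symbol and the reception time $t_c$. On reception, the controller sets
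$$r=\max\{0,t_c-\gamma\}$$
and adds $e^{A(t_c-r)}\mu(r)$ to its estimate. In other words, it acts as if the packet had been sent at the earliest possible time. The next round begins at $r+\tau$. This time is known to both ends, and the channel is then free because $r+\tau\ge t_c+\theta$.

**Lemma 5.** *Suppose that whenever $z(0)\in Z$, the sensor causally chooses $\sigma\in[0,\infty]$ so that*
$$Gz(t)\in GR+\mathcal B(\varepsilon)\quad\text{for } 0\le t\le\sigma . \tag{8}$$
*If $\sigma<\infty$, suppose also that the marker and the mismatch $\zeta=z(\sigma)-\mu(\sigma)$ satisfy one of the following:*

*(a) $\|v\|\le\frac12$ and $\zeta\in E$;*

*(b) $\|v\|\le1$ and $e^{-Aa}\zeta\in E$ for all $a\in[0,\tau]$.*

*Then the policy is $\varepsilon$-accurate, and every round lasts at least $\tau$.*

*Proof.* For $\zeta\in E$ and $a\ge0$ we have $\zeta-e^{Aa}\zeta=-\int_0^ae^{As}A\zeta\,ds$ and $\|A\zeta\|\le\frac12$. Hence
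$$\zeta\in e^{Aa}\zeta+\tfrac12R_a. \tag{9}$$

Up to the first round, the error lies in $R\subseteq Z$. Suppose a round begins with $z(0)\in Z$ and $\sigma<\infty$. For $t\in[t_c,r+\tau]$, put $b=t-\sigma$ and $a=\tau-b$, so that $0\le\sigma-r\le a\le\tau$. The corrected error is
$$\big[z(t)-e^{Ab}z(\sigma)\big]+e^{Ab}\zeta+e^{Ab}\big[\mu(\sigma)-e^{A(\sigma-r)}\mu(r)\big].$$
In case (a) it lies in $R_b+e^{Ab}(\zeta+\frac12R_a)$, which is contained in $R+\Phi\zeta$ by (9) and (1). In case (b) it lies in $R_b+e^{Ab}(\zeta+R_a)=R+\Phi e^{-Aa}\zeta$. In both cases it stays in $Z$ until the next round begins. By induction, every round begins in $Z$.

For $0\le t\le\gamma$, (1) and (9) give
$$e^{At}Z+R_t=R_{\tau+t}+e^{A(\tau+t)}E\subseteq R_{\tau+\gamma}+e^{A(\tau+\gamma)}E .$$
The matrix $C$ maps the last set into $CR_{\tau+\gamma}+\mathcal B(\delta)$. This proves (2) whenever the error is in $Z$, and also before the reception when $t\le\gamma$.

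Before the reception and for $t>\gamma$, we have $t-\gamma\le\sigma$. Then (8) gives
$$Cz(t)\in Gz(t-\gamma)+CR_\gamma\subseteq CR_{\tau+\gamma}+\mathcal B(\varepsilon).\qquad∎$$

### B. Construction of the markers

How long the sensor can wait is measured by the slack in (8),
$$D(z)=\min_{\|\alpha\|=1}\big[h(G^\top\alpha)+\varepsilon-\alpha\cdot Gz\big].$$
On $Z$ we have $\delta\le D=O(1)$. For each *level* $\ell=2^i\delta$, $i\ge0$, let
$$Z_\ell=\{z\in Z:\ \ell\le D(z)<2\ell\}.$$
Only $O(\log(1/\varepsilon))$ levels are nonempty. The next lemma shows that errors with little slack occupy little volume.

**Lemma 6.** *The set $Z_\ell+\mathcal B(2(\ell+\lambda))$ has volume $O\big((\ell+\lambda)(\sqrt\ell+\lambda)^{n-k}\big)$.*

*Proof.* Let $\varrho=\sqrt\ell+\lambda$. Write $z\in Z_\ell$ as $x+\Phi\zeta$, with $x\in R$ and $\zeta\in E$. For some unit $\alpha$ we have $h(G^\top\alpha)-\alpha\cdot Gx\le2\ell$. So $Gx$ is within $2\ell$ of $\partial(GR)$, and by Lemma 1(ii), $x$ is within $O(\sqrt\ell)$ of $q(G^\top\alpha)$.

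Since $\alpha\mapsto q(G^\top\alpha)$ is Lipschitz on $\mathbb S^{k-1}$, the set in the statement is covered by $O(\varrho^{1-k})$ balls of radius $O(\varrho)$. Its image under $G$ is within $O(\ell+\lambda)$ of $\partial(GR)$.

The level sets of the signed distance to $\partial(GR)$ are convex hypersurfaces, so each has area $O(\varrho^{k-1})$ inside a ball of radius $O(\varrho)$. Each covering ball therefore contributes volume $O((\ell+\lambda)\varrho^{k-1}\varrho^{n-k})$. Summing gives the result. ∎

**Theorem 2.** *In the model of Section II, for every $(A,C)$, we have $M_{\rm tt}(\varepsilon)=O(\varepsilon^{-k})$ and*
$$M(\varepsilon)=\begin{cases}O(\varepsilon^{-k+1/\nu}),&k<n,\\ O(\varepsilon^{1-n}\log(1/\varepsilon)),&k=n.\end{cases}$$

*Proof.* For the time-triggered bound, take $\lambda=\lambda_0$ and $\sigma=0$. A marker is then a single point, and $O(\varepsilon^{-k})$ translates of $E$ cover $Z$. Lemma 5(a) applies. Since $r=0$, the transmissions are periodic.

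For the other bounds, take $\lambda=\delta^{1/\nu}$ and a small constant $\kappa>0$.

*Codebook.* Choose an orthonormal basis $f_1,\dots,f_n$ whose last $n-k$ vectors span $\ker H$. In these coordinates, let $N_\ell$ consist of the points of the lattice
$$\kappa\ell\,\mathbb Z\times(\kappa\delta\,\mathbb Z)^{k-1}\times(\kappa\lambda\,\mathbb Z)^{n-k}$$
that lie within $\ell+\lambda$ of $Z_\ell$. Also fix $O(1)$ *centers* such that each point of $Z$ is within $\kappa$ of one of them.

*Triggering rule.* At time $0$ the sensor finds the level $\ell$ of $z(0)$, a center $\bar z$ within $\kappa$ of $z(0)$, and the integer $j$ with $j\kappa\ell\le f_1\cdot z(0)<(j+1)\kappa\ell$. Put $V_\pm=A\bar z\pm f_1/4$. The sensor transmits at the first time $\sigma$ at which $z(t)$ lies on one of the moving hyperplanes
$$\{x:f_1\cdot x=j\kappa\ell\}+tV_+,\qquad\{x:f_1\cdot x=(j+1)\kappa\ell\}+tV_- .$$
They enclose $z(0)$ and coincide at time $2\kappa\ell$, so $\sigma\le2\kappa\ell$. Until then $z$ moves by $O(\kappa\ell)$. As $D(z(0))\ge\ell$, condition (8) holds for small $\kappa$.

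*Payload.* Let $V$ be the velocity of the hyperplane that was hit. The point $z(\sigma)-\sigma V$ is within $O(\kappa\ell)$ of $z(0)$, and its first coordinate is in $\kappa\ell\,\mathbb Z$. Round its other coordinates to obtain a lattice point $\mu_0$. For small $\kappa$, the rounding error is in $E$ and $\mu_0\in N_\ell$.

The symbol specifies $\ell$, $\mu_0$, $\bar z$ and the sign in $V_\pm$. It names the marker $\mu(t)=\mu_0+tV$. The mismatch $z(\sigma)-\mu(\sigma)$ is the rounding error. Moreover, on $[0,\sigma]$,
$$\|v\|=\|A(\bar z-\mu(t))\pm f_1/4\|\le\tfrac14+O(\kappa+\lambda)\le\tfrac12 .$$
By Lemma 5(a), the policy is $\varepsilon$-accurate.

*Alphabet size.* Let $m=n-k$. Dividing the volume in Lemma 6 by that of a lattice cell gives
$$|N_\ell|=O\Big(\delta^{1-k}\Big(1+\frac\lambda\ell\Big)\Big(1+\frac{\sqrt\ell}\lambda\Big)^m\Big).$$
If $m=0$, then $\lambda=\delta\le\ell$. Each level contributes $O(\delta^{1-n})$ symbols, which gives the claim.

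If $m\ge1$, we must sum
$$1+\lambda/\ell+\ell^{m/2}\lambda^{-m}+\ell^{m/2-1}\lambda^{1-m}$$
over the dyadic levels from $\delta=\lambda^{m+1}$ to $O(1)$. The first three terms sum to $O(\log(1/\delta))$, $O(\lambda/\delta)$ and $O(\lambda^{-m})$. The last sums to $O(\delta^{-1/2})$ if $m=1$, and to $O(\lambda^{1-m}\log(1/\delta))$ if $m\ge2$. All of these are $O(\lambda^{-m})$. The alphabet therefore has $O(\delta^{1-k}\lambda^{-m})=O(\varepsilon^{-k+1/\nu})$ symbols. ∎

**Remark 1.** Errors with ample slack need about $\delta^{1-k}\lambda^{-m}$ symbols, and errors with almost none need about $\delta^{-k}\lambda$. The choice $\lambda=\delta^{1/\nu}$ balances the two. The sensor thus describes the untracked coordinates with increasing precision as $\varepsilon\to0$, whereas a fixed precision is enough for the time-triggered policy. •

## V. Phase transition behavior

For $k=n$, Theorems 1 and 2 differ by a logarithmic factor. Which one is tight depends on whether the disturbance is strong enough to hold the error on $\partial R$. By Lemma 1(iii), the outward drift at the point with unit normal $p$ is $\|\Phi^\top p\|-1$. The disturbance can cancel it everywhere exactly when $\|\Phi\|\le2$.

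**Theorem 3.** *In the model of Section II with $k=n$, for every $A$,*
$$M(\varepsilon)\asymp\begin{cases}\varepsilon^{1-n},&\|e^{A\tau}\|\le2,\\ \varepsilon^{1-n}\log(1/\varepsilon),&\|e^{A\tau}\|>2.\end{cases}$$

*Proof.* By Lemma 2 and Theorems 1 and 2, it remains to prove two claims.

*Claim (a): if $\|\Phi\|\le2$, then $M(\varepsilon)=O(\varepsilon^{1-n})$.*

On $\partial R$, consider the smooth tangent vector field $Ax-(p\cdot Ax)p$, where $p$ is the unit normal at $x$. Let $F_t$ be its flow, which is uniformly Lipschitz for $|t|\le\tau$. By Lemma 1(iii), its trajectories solve $\dot\mu=A\mu+v$ with $\|v\|\le1$.

Take $\lambda=\delta$, and transmit at the first time $\sigma$ at which $z(t)$ is not in the interior of $R$. Either $\sigma=0$ and $z(\sigma)\in Z$, or $z$ stays in $R$ up to $\sigma$. So (8) holds. If $\sigma<\infty$, then $z(\sigma)=x+y$ with $x\in\partial R$ and $y=O(\delta)$.

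Let $j=\lfloor\sigma/\tau\rfloor$. Approximate $F_{j\tau-\sigma}(x)$ by a point $x_0$ of a fixed $\kappa\delta$-net of $\partial R$. Approximate $e^{A(j\tau-\sigma)}y$ by a point $y_0$ of a fixed $\kappa\delta$-net of $\mathcal B(K\delta)$. These nets have $O(\delta^{1-n})$ and $O(1)$ points, respectively.

The sensor sends $x_0$, $y_0$ and $j\bmod2$. Since $\sigma\in[t_c-\gamma,t_c]$ and $\gamma\le\tau$, the controller recovers $j$, and with it the marker
$$\mu(t)=F_{t-j\tau}(x_0)+e^{A(t-j\tau)}y_0 .$$
This marker has $\|v\|\le1$ and mismatch $O(\kappa\delta)$. For small $\kappa$, Lemma 5(b) applies.

*Claim (b): if $\|\Phi\|>2$, then $M(\varepsilon)\ge c\,\varepsilon^{1-n}\log(1/\varepsilon)$.*

We use the setting of Section III. We show that each of logarithmically many layers inside $\partial R$ needs $c\,\varepsilon^{1-n}$ symbols, and that different layers cannot share them.

For $x\in R$, let
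$$\rho(x)=\min_{\|p\|=1}[h(p)-p\cdot x]$$
be the distance to $\partial R$, and let $p_x$ be a minimizer. By Lemma 1(iii), there are a unit vector $p_0$ and $\eta\in(0,1]$ with $p_0\cdot Aq(p_0)\ge1+4\eta$. By Lemma 1(i), $p_x\to p_0$ as $x\to q(p_0)$. So there is a neighborhood $Q$ of $q(p_0)$ in $R$ on which
$$p_x\cdot Ax\ge1+3\eta,\qquad p_x\cdot p_0\ge1-\eta/4 .$$
For $K\varepsilon\le s\le\sqrt\varepsilon$, the layer $X_s=\{x\in Q:\ \eta s\le\rho(x)\le2\eta s\}$ has volume at least $cs$.

For $x\in X_s$, take a continuation with $\xi(0)=x$ and $w=-p_0$ after time $0$. Since $s^2\le\varepsilon$,
$$p_x\cdot\xi(s)=h(p_x)-\rho(x)+s\,p_x\cdot(Ax-p_0)+O(\varepsilon)\ge h(p_x)+\eta s-O(\varepsilon).$$
The matrix $G$ is invertible. So for $K$ large, (3) shows that this continuation or its negative transmits at a time $\sigma(x)\le s$. Label $x$ by the sign and the symbol of such a transmission. An alphabet of size $M$ gives at most $2M$ labels.

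Suppose $x$ and $x'$, from any layers, have the same label, and $d=\sigma(x')-\sigma(x)\ge0$. Up to their common sign, the continuations have the form $\xi(t)=e^{At}x-tp_0+O(\varepsilon)$ for $0\le t\le\sqrt\varepsilon$. Also $R_d\subseteq\mathcal B(d+O(\varepsilon))$. Since $H$ is invertible, (4) gives
$$\|x'-x-d\,p_0\|\le d+O(\varepsilon). \tag{10}$$

Divide $[0,s]$ into $O(s/\varepsilon)$ intervals of length at most $\varepsilon$. By (10), the points of $X_s$ with a given label and a given interval lie in a ball of radius $O(\varepsilon)$. Comparing volumes, $X_s$ uses at least $c\,\varepsilon^{1-n}$ labels.

Now suppose $x\in X_s$ and $x'\in X_{s'}$ share a label. If $\sigma(x')\le\sigma(x)$, then (10) with the roles exchanged gives $\|x-x'\|\le2s+O(\varepsilon)$, so $\rho(x')\le4s+O(\varepsilon)$. Otherwise, (10) gives
$$\rho(x')\le\rho(x)-p_x\cdot(x'-x)\le\rho(x)+d(1-p_x\cdot p_0)+O(\varepsilon)\le2s+\tfrac14\eta s'+O(\varepsilon).$$
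For $K$ large, both cases imply $\eta s'\le5s+\eta s'/4$, and so $s'<7s/\eta$.

The layers with $s=K\varepsilon(7/\eta)^i\le\sqrt\varepsilon$ therefore use disjoint sets of labels. There are at least $c\log(1/\varepsilon)$ such layers, which proves the claim. ∎

**Remark 2.** For a scalar plant with $A>0$ and $\theta=0$, the transition is at $\gamma=\ln2/A$, which [1] interprets as the inverse of the entropy rate. For vector plants, Theorem 3 places the transition according to the norm of $e^{A\gamma}$, and the entropy rate does not determine it. A stable plant with enough transient growth can lie beyond the transition. •

## VI. Transmission rate and control

Theorems 1–3 give the value of timing per packet. They also determine the information transmission rate, even if packets are binary strings of variable length. As in [1], let $R_s=\limsup_{t\to\infty}b_s(t)/t$, where $b_s(t)$ counts the payload bits sent by time $t$. Let $R_s^*(\varepsilon)$ be the infimum, over $\varepsilon$-accurate policies, of the supremum of $R_s$ over realizations.

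**Corollary 1.** *Let $(A,C)$ be nondegenerate. Then*
$$\log M_{\rm tt}(\varepsilon)-\log M(\varepsilon)=\frac{\log(1/\varepsilon)}{n-k+1}+O(1),$$
*except when $k=n$ and $\|e^{A\tau}\|>2$, where $\log\log(1/\varepsilon)$ must be subtracted from the right side. In all cases,*
$$\lim_{\varepsilon\to0}\frac{\tau R_s^*(\varepsilon)}{\log(1/\varepsilon)}=k-\frac1{n-k+1}.$$
*Over time-triggered policies, the corresponding limit is $k$.*

*Proof.* The first statement collects Theorems 1–3. The upper bounds on the rates hold because each round contains at most one packet and lasts at least $\tau$.

For the lower bound, at most $(b+1)^\nu2^b$ words of $\nu$ binary strings have total length at most $b$. By Lemma 4, after any transmission some continuation sends $\nu$ packets, with at least $(k\nu-1-o(1))\log(1/\varepsilon)$ bits in total, within $\nu\tau+s+O(\varepsilon)$ seconds. Repeat this from the last of these transmissions to obtain one realization. Then let $\varepsilon\to0$, followed by $s\to0$. The time-triggered case follows in the same way from the proof of Theorem 1. ∎

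**Remark 3.** The delays can place every reception on the grid $\gamma\mathbb Z$. Under our policies, the reception times then carry a number of bits per second that is bounded independently of $\varepsilon$. The saving in Corollary 1 is nevertheless unbounded as $\varepsilon\to0$. It therefore cannot be accounted for by adding a timing capacity to the payload rate. •

In all our policies the full error $x-\hat x$ is bounded uniformly in $\varepsilon$. If $(A,B)$ is stabilizable, any stabilizing linear feedback applied to $\hat x$ therefore keeps the state bounded. With full actuation, the bounds carry over to regulation.

**Corollary 2.** *Let $B$ have rank $n$, with no constraint on the size of $u$. Theorems 1–3 remain valid if (2) is replaced by $Cx(t)\in CR_{\tau+\gamma}+\mathcal B(\varepsilon)$.*

*Proof.* A policy meeting this requirement satisfies (2) with $\hat x=0$, so the lower bounds apply.

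Conversely, let $x^\circ$ be the state that would result from $u=0$, and let $\hat x^\circ$ be its estimate under one of our $(\varepsilon/2)$-accurate policies. Set both to zero for negative times. For $\beta>0$, choose $u$ so that
$$Bu(t)=-\big(\hat x^\circ(t)-e^{A\beta}\hat x^\circ(t-\beta)\big)/\beta .$$
Then
$$x(t)=x^\circ(t)-\frac1\beta\int_{t-\beta}^te^{A(t-s)}\hat x^\circ(s)\,ds=\frac1\beta\int_{t-\beta}^t\big(x^\circ(s)-\hat x^\circ(s)\big)ds+O(\beta).$$
By convexity, the requirement holds when $\beta$ is a small multiple of $\varepsilon$. ∎

## VII. Conclusions

We have determined, to within a constant number of bits per packet, the payload needed to track $k$ outputs of a nondegenerate linear plant within $\varepsilon$ of the infinite-precision limit, over an acknowledged channel with unknown bounded delay. To leading order, timing replaces a fraction $1/(n-k+1)$ of one coordinate. When the whole state is tracked, an extra $\log\log(1/\varepsilon)$ bits are needed exactly when $\|e^{A\tau}\|>2$.

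For degenerate pairs with $k<n$, we have proved the upper bound but no matching lower bound. The proofs also use that the disturbance ranges over a full Euclidean ball and that only one packet is in transit. Other disturbance sets, and channels that constrain only the average triggering rate, may lead to different exponents and remain open.
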